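# Summation Depth of the Karcher Mean and Its Applications to Closed-Form Tensor Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Karcher mean and the Riemannian median of symmetric positive definite (SPD) tensors are often replaced by closed-form centers, such as the log-Euclidean mean, the symmetrized Kullback–Leibler (KL) mean and the *t*-center. We study how accurate such a replacement can be. A *formula* is any expression built from sums over the population, orthogonally equivariant operations on $n\times n$ matrices, and invariant scalar weights. Its *depth* is the number of nested sums. Consider at most $m$ tensors of size $n$, with diameter at most $L$ in the Thompson metric. For each fixed $0<\varepsilon<1/2$, we prove that the least depth needed to approximate their Karcher mean within $\varepsilon L$ is of order $\min\{m,\log n,L\}$. In the worst case over $m$, $n$ and $L$, no formula of fixed depth improves on the relative error $1/2$ of the symmetrized KL mean. The lower bound also holds for the Riemannian median. In sufficiently high dimension, we further show that no differentiable formula of depth below $m/2$ satisfies the Ando–Li–Mathias axioms. For weighted populations in every dimension $n\ge2$, including diffusion tensors, the barrier $1/2$ applies to all deterministic procedures that use a bounded number of averages.

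**Index Terms:** Closed form; Karcher mean; lower bounds; Riemannian median; robustness; *t*-center; tensor interpolation

## I. INTRODUCTION

Interpolation, segmentation and clustering of SPD tensors all require a center for a population. The affine-invariant geometry supplies two natural ones, the Karcher mean [2] and the Riemannian median [3]. Both are computed by iteration, which has prompted a long search for explicit substitutes. Examples are the symmetrized KL mean [4], the log-Euclidean mean [5], the *t*-center of Vemuri, Liu, Amari and Nielsen [1], and the centers of conformal divergences [6]. The absence of closed forms for the Riemannian centers is a main motivation in [1].

Each of these substitutes forms a few sums over the data and applies matrix functions to them. One may ask whether a better formula of this kind, with other weights or with double and triple sums, could come close to the Riemannian centers.

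We answer this question for all such formulas at once. The governing quantity is the number of nested sums. For $m$ tensors of size $n$ and Thompson diameter $L$, the depth needed to reach any fixed relative error below $1/2$ for the Karcher mean is

$$\Theta\big(\min\{m,\ \log n,\ L\}\big).$$

Relative error $1/2$ is already achieved at depth one by the symmetrized KL mean. The lower bound assumes neither continuity nor affine invariance, and it places no limit on the length of the formula. It comes from one explicit population, on which the mean and the median coincide.

The model contains the usual batch iterations, with one unit of depth per pass. These algorithms therefore need a number of passes linear in $L$ when the dimension is exponential in $L$. The model excludes order-dependent and randomized methods. It also excludes methods that manipulate higher-order tensors, such as Newton's method with an exact Hessian solve.

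Closed forms for the Karcher mean have been studied for special configurations [7]. Poloni [8] found group-theoretic obstructions to assembling a geometric mean from means of fewer matrices, for symmetries that follow formally from those of the parts. Our formulas may use arbitrary operations and cancellations. Lower bounds for optimization under negative curvature [9], [10] use specially constructed objectives given by an oracle, whereas here the objective is the Karcher objective itself.

The main lower bound adapts the idea of local indistinguishability from distributed computing [11]. Summation depth has been used in a related way for graph neural networks [12]. The upper bounds use inductive means [13], the trace method of Ahlswede and Winter [14], and the power mean iteration of Lim and Pálfia [15].

Section II defines formulas. Section III proves the matching bounds on depth. Section IV treats iterative algorithms, axiomatic and robust means, and interpolation in fixed dimension. Section V concludes.

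## II. CLOSED-FORM CENTERS

### A. Riemannian Centers

A population is a tuple $\mathbf Q=(Q_1,\dots,Q_m)$ of real SPD matrices of size $n$. Its weights $w_i$ equal $1/m$ unless stated otherwise. Matrix inequalities refer to the Loewner order.

The Riemannian distance $d_R(P,Q)$ and the Thompson distance $d_T(P,Q)$ are the Frobenius and operator norms of $\log(P^{-1/2}QP^{-1/2})$. Thus $d_T\le d_R$, and $d_T(P,Q)$ is the least $t$ with $e^{-t}P\le Q\le e^tP$. The *diameter* of $\mathbf Q$ is $\max_{i,j}d_T(Q_i,Q_j)$.

The Karcher mean $\Lambda$ minimizes $\sum w_id_R(X,Q_i)^2$, and a Riemannian median minimizes $\sum w_id_R(X,Q_i)$. We write

$$\mathcal A=\sum w_iQ_i,\qquad \mathcal H=\Big(\sum w_iQ_i^{-1}\Big)^{-1},\qquad P\#_tQ=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2},$$

and $\#=\#_{1/2}$. The symmetrized KL mean is $\mathcal A\#\mathcal H$. We use the following known facts.

**(F1)** $\Lambda$ is the unique solution of $\sum w_i\log(X^{-1/2}Q_iX^{-1/2})=0$. It commutes with congruences, inversion and direct sums, and $\mathcal H\le\Lambda\le\mathcal A$ [2], [15].

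**(F2)** If $\sum w_i\log Q_i\le0$, then $\Lambda\le I$ [16]. By congruence, $\sum w_i\log(D^{-1/2}Q_iD^{-1/2})\le tI$ implies $\Lambda\le e^tD$.

**(F3)** For $0\le t\le1$, the operation $\#_t$ is monotone, commutes with congruences and inversion, and satisfies $(aP)\#_t(bQ)=a^{1-t}b^t\,P\#_tQ$ [17].

**(F4)** For $0\le t\le1$, the eigenvalues of $\log(P\#_tQ)$ are majorized by those of $(1-t)\log P+t\log Q$ [18].

**(F5)** The median is unique if the data do not lie on one geodesic [19]; see also [20, Lemma 3.3].

### B. Definition of Formulas and Examples

**Definition II.1:** A *term* is a real $n\times n$ matrix depending on the population and on finitely many free indices. Terms and their depths are generated by four rules.

1. The data matrix $Q_i$, with free index $i$, has depth $0$.
2. A *weight* $\omega(i_1,\dots,i_l;\mathbf Q)\,I$ has depth $0$. Here $\omega$ is any real function that is unchanged by a simultaneous orthogonal conjugation of the data, and by a simultaneous relabeling of data and indices.
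3. An *operation* $f(Y_1,\dots,Y_p)$ has the largest depth of the terms $Y_a$. Here $f$ is any map, on a conjugation-invariant domain, such that for all orthogonal $U$,
$$f(UY_1U^\top,\dots,UY_pU^\top)=Uf(Y_1,\dots,Y_p)U^\top.$$
4. A sum $\sum_{i=1}^mY$ has depth one more than the term $Y$.

A *formula* is a term with no free index. Its operations and weights may depend on $m$ and $n$.

Operations include products, inverses, matrix functions and spectral projections. They even include the Karcher mean of their arguments. Weights include traces, determinants, ranks of pairwise distances, and step sizes from exact line searches. Table I gives examples.

**TABLE I.** Depths of some centers

| Center | Expression | Depth |
|---|---|---|
| Symmetrized KL mean | $\mathcal A\#\mathcal H$ | 1 |
| Log-Euclidean mean | $\exp(\frac1m\sum\log Q_i)$ | 1 |
| *t*-center | $(\sum\mu_iQ_i^{-1}/\sum\mu_i)^{-1}$, with $\mu_i$ a function of $\det Q_i$ | 1 |
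| $N$ gradient, Weiszfeld or momentum steps | started from any center above | $N+1$ |

By induction, all terms are equivariant under orthogonal conjugation and relabeling. In particular, for a permutation $\pi$, an orthogonal matrix $U$ and an index assignment $\mathbf i$,

$$UQ_iU^\top=Q_{\pi(i)}\ \text{ for all } i\quad\Longrightarrow\quad UY(\mathbf i)U^\top=Y(\pi\mathbf i).\tag{1}$$

The next proposition gives the accuracy available at depth one.

**Proposition II.2:** For any weights and diameter at most $L$, we have $d_T(\mathcal A\#\mathcal H,\Lambda)\le L/2$. For equal weights, every Riemannian median $M$ satisfies $d_T(\mathcal A\#\mathcal H,M)\le(L+\log m)/2$.

*Proof:* For any probability vector $v$ and any $j$, we have $\sum v_iQ_i\le e^LQ_j$. Inverting and averaging over $j$ gives $\sum v_iQ_i\le e^L\mathcal H$. Hence $\Lambda\le\mathcal A$ and $\Lambda\le e^L\mathcal H$, so $\Lambda\le e^{L/2}\mathcal A\#\mathcal H$ by (F3). Inversion gives the opposite bound.

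A median is either a data point or the Karcher mean with weights proportional to $1/d_R(M,Q_i)$. Thus $M\le\sum v_iQ_i$ for some $v$. It follows that $M\le m\mathcal A$ and $M\le e^L\mathcal H$, and the same argument applies. ∎

## III. DEPTH OF THE RIEMANNIAN CENTERS

### A. The Lower Bound

**Theorem III.1:** Let $k\ge1$, let $m>2k$ be even, and suppose that

$$L\ge k,\qquad n\ge2\sum_{j=0}^k\binom{m/2}{j}.$$

There is a population of $m$ tensors of size $n$ and diameter $L$ with two properties. Its Karcher mean $\Lambda$ is also its unique Riemannian median. Every SPD matrix $T$ obtained from it by a formula of depth at most $k$ satisfies

$$d_T(T,\Lambda)\ \ge\ \frac L2-\frac{2kL}{m}-k\log\frac{eL}{k}.\tag{2}$$

The population acts on two copies of a Hamming ball and treats them differently only at the boundary. We show that a formula of depth $k$ takes the same value at the two centers, while the Karcher mean takes very different values there.

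Put $r=m/2$. Let $V$ have an orthonormal basis $e_S$, indexed by the sets $S\subseteq\{1,\dots,r\}$ with $|S|\le k$. For $1\le c\le r$, let $P_c$ be the projection onto the span of those $e_S$ with $|S|=k$ and $c\notin S$. Let $X_c$ vanish on these vectors and send every other $e_S$ to $e_{S\triangle\{c\}}$. The matrices $\pm X_c\pm P_c$ are symmetric involutions. For $\tau=\pm1$, define on $V\oplus V$

$$Q_{c,\tau}=\exp\!\Big(\tfrac L2(\tau X_c-P_c)\Big)\ \oplus\ \exp\!\Big(\tfrac L2(\tau X_c+P_c)\Big).\tag{3}$$

We denote the bases of the two summands by $e_S^-$ and $e_S^+$. If $n>2\dim V$, we append an identity block to each tensor.

All eigenvalues lie in $[e^{-L/2},e^{L/2}]$. The vector $e^-_\emptyset+e^-_{\{c\}}$ is an eigenvector of $Q_{c,\tau}$ with eigenvalue $e^{\tau L/2}$. The diameter is therefore exactly $L$.

Let $W$ exchange $e_S^-$ with $e_S^+$ for every $S$ and fix the appended block. For $\Gamma\subseteq\{1,\dots,r\}$ with $|\Gamma|\le k$, let $E_\Gamma$ be the projection onto the span of the $e_S^\pm$ with $S\subseteq\Gamma$. It commutes with $W$.

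**Lemma III.2:** Let $Y$ be the value on (3) of a term of depth $d$. Suppose that each free index is assigned a pair $(c,\tau)$ with $c\in\Gamma$, and that $|\Gamma|+d\le k$. Then $E_\Gamma YE_\Gamma$ commutes with $W$.

*Proof:* Let $Z_c$ negate $e_S^\pm$ when $c\in S$ and fix all other basis vectors. Conjugation by $Z_c$ exchanges $Q_{c,1}$ and $Q_{c,-1}$ and fixes the other tensors. By (1), $Y$ commutes with $Z_c$ for every $c\notin\Gamma$. It also commutes with the reflection that negates the appended block.

The common fixed space of these reflections is the range of $E_\Gamma$, so $Y$ commutes with $E_\Gamma$. The assertion is therefore equivalent to saying that $Y$ commutes with the orthogonal matrix

$$W_\Gamma=WE_\Gamma+I-E_\Gamma.$$

We use induction over the four rules, for all admissible $\Gamma$ simultaneously.

For a data matrix we have $c\in\Gamma$. A subset of $\Gamma$ that omits $c$ has fewer than $k$ elements, so $P_c$ vanishes on all $e_S$ with $S\subseteq\Gamma$. Also, $X_c$ preserves their span. The two summands of (3) thus agree on that span, as required.

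A weight is a multiple of $I$, so it commutes with $W_\Gamma$.

For an operation, every argument commutes with $W_\Gamma$. Equivariance with $U=W_\Gamma$ shows that the result does too.

Finally, let $Y=\sum_{c,\tau}\tilde Y(c,\tau)$, where $\tilde Y$ has depth $d-1$. Apply the induction hypothesis to each summand with the set $\Gamma\cup\{c\}$. Multiplying on both sides by $E_\Gamma$ shows that $E_\Gamma\tilde Y(c,\tau)E_\Gamma$ commutes with $W$. Now sum over $(c,\tau)$. ∎

**Lemma III.3:** Let $h$ be the right side of (2). The diagonal entry of $\Lambda$ at $e_\emptyset^-$ is at most $e^{-h}$, and that at $e_\emptyset^+$ is at least $e^h$.

*Proof:* Let $\Lambda^-$ and $\Lambda^+$ be the Karcher means of the two summands. The second summand of $Q_{c,\tau}$ is the inverse of the first summand of $Q_{c,-\tau}$. Hence $\Lambda^+=(\Lambda^-)^{-1}$.

Multiplying the first summand by $e^{L/2}$ gives

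$$B_{c,\tau}=I+(e^L-1)\Pi_{c,\tau},$$

where $\Pi_{c,\tau}$ projects onto the span of the vectors $e_S+\tau e_{S\cup\{c\}}$ with $c\notin S$ and $|S|<k$.

Put $\rho=L/k\ge1$ and define $De_S=\rho^{k-|S|}e_S$. Let $\hat\Pi_{c,\tau}$ project onto the span of the corresponding vectors $e_S+\tau\sqrt\rho\,e_{S\cup\{c\}}$. Since $D\ge I$, the matrix $D^{-1/2}\Pi_{c,\tau}D^{-1/2}$ has norm at most one. Its range is that of $\hat\Pi_{c,\tau}$. Therefore

$$D^{-1/2}B_{c,\tau}D^{-1/2}\le I+(e^L-1)\hat\Pi_{c,\tau}.$$

The logarithm is operator monotone, so the logarithm of the left side is at most $L\hat\Pi_{c,\tau}$.

The average of $\hat\Pi_{c,1}$ and $\hat\Pi_{c,-1}$ is diagonal. Its entry at $S$ is at most $1$ if $c\in S$, and at most $1/(1+\rho)$ otherwise. Averaging over $c$ gives

$$\frac1m\sum_{c,\tau}\log(D^{-1/2}B_{c,\tau}D^{-1/2})\le\Big(\frac{kL}{r}+\frac L{1+\rho}\Big)I\le\Big(\frac{2kL}m+k\Big)I.$$

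By (F2),

$$\Lambda^-\le\exp\Big(-\frac L2+\frac{2kL}m+k\Big)D.$$

The entry of $D$ at $\emptyset$ is $(L/k)^k$, which gives the first assertion. Inverting the last inequality gives the second. ∎

*Proof of Theorem III.1:* Lemma III.2 with $\Gamma=\emptyset$ shows that $T$ has the same diagonal entry $t$ at $e_\emptyset^-$ and $e_\emptyset^+$. If $\delta=d_T(T,\Lambda)$, Lemma III.3 gives $e^{h-\delta}\le t\le e^{\delta-h}$. Hence $\delta\ge h$.

It remains to identify the median. The reflections $Z_c$ and the permutations of $\{1,\dots,r\}$ act transitively on the data and fix $\Lambda$. All distances $d_R(\Lambda,Q_{c,\tau})$ are thus equal and positive. At $\Lambda$, the gradient of the sum of distances is then a multiple of the gradient of the sum of their squares, so it vanishes. By geodesic convexity, $\Lambda$ is a median.

Squared distance is strictly convex, so a geodesic meets a sphere in at most two points. The $m\ge4$ distinct tensors therefore do not lie on one geodesic, and (F5) gives uniqueness. ∎

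For fixed $k$, the right side of (2) divided by $L$ tends to $1/2$ as $m,L\to\infty$. By Proposition II.2, the symmetrized KL mean thus has the best worst-case relative error for the Karcher mean among all formulas of bounded depth. The same holds for the median if $L$ tends to infinity before $m$.

### B. Formulas Attaining the Bound

For a sequence $J=(j_1,\dots,j_k)$ of indices, let $S_J=S_k$ be the inductive mean defined by

$$S_1=Q_{j_1},\qquad S_l=S_{l-1}\#_{1/l}\,Q_{j_l}.$$

We combine these means in the weighted harmonic form of the *t*-center:

$$T_k=\left(\frac{\sum_J\omega_JS_J^{-1}}{\sum_J\omega_J}\right)^{-1},\qquad \omega_J=\exp\Big(-m^{-k}\sum_{J'}d_T(S_J,S_{J'})\Big).\tag{4}$$

The weights are a soft version of selection by pairwise distances [21]. Formula (4) is congruence equivariant. Its depth is at most $2k$ even when the weights are written out as sums.

The second formula is the iteration of [15], for $0<t\le1$:

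$$G_0=\mathcal A,\qquad G_{N+1}=\frac1m\sum_iG_N\#_tQ_i.\tag{5}$$

The formula $G_N$ has depth $N+1$.

**Theorem III.4:** For every population of diameter at most $L$,

$$d_T(T_k,\Lambda)\le3L\sqrt{\frac{2\log(2n)}k},\qquad d_T(G_N,\Lambda)\le e^{-tN}L+\frac{tL^2}2.$$

*Proof:* We may assume $L>0$ and, by congruence, $\Lambda=I$. By (F1), $\sum\log Q_i=0$ and $\|\log Q_i\|\le L$. For real $\theta$ and $|x|\le L$, convexity gives $e^{\theta x}\le\cosh(\theta L)+(x/L)\sinh(\theta L)$. Also $e^{\theta x}\ge1+\theta x$. Hence

$$I\le\frac1m\sum_iQ_i^\theta\le e^{\theta^2L^2/2}I.\tag{6}$$

Choose $J$ uniformly at random. By (F4) and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$,

$$\operatorname{tr}S_l^{\theta l}\le\operatorname{tr}\exp\big(\theta(l-1)\log S_{l-1}+\theta\log Q_{j_l}\big)\le\operatorname{tr}\big(S_{l-1}^{\theta(l-1)}Q_{j_l}^\theta\big).$$

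Taking expectations successively and using (6), we obtain $\mathbb E\operatorname{tr}S_J^{\theta k}\le ne^{k\theta^2L^2/2}$.

Put $s_J=d_T(S_J,I)$ and $\bar s=\mathbb Es_J$. For $\theta>0$ we have $e^{\theta ks_J}\le\operatorname{tr}S_J^{\theta k}+\operatorname{tr}S_J^{-\theta k}$. Jensen's inequality gives $\theta k\bar s\le\log(2n)+k\theta^2L^2/2$. Optimizing over $\theta$ yields

$$\bar s\le L\sqrt{2\log(2n)/k}.$$

Write $\omega_J=e^{-F_J}$. The triangle inequality gives $|F_J-s_J|\le\bar s$. By Jensen's inequality, $e^{-2\bar s}\le\mathbb E\omega_J\le1$ and

$$e^{-3\bar s}I\le\mathbb Ee^{-F_J-s_J}I\le\mathbb E[\omega_JS_J^{-1}]\le\mathbb Ee^{s_J-F_J}I\le e^{\bar s}I.$$

Thus $d_T(T_k,I)\le3\bar s$, which is the first bound.

The map in (5) is monotone and homogeneous of degree $1-t$, so it contracts $d_T$ by the factor $1-t$. By (6), it moves $I$ by at most $t^2L^2/2$. Therefore

$$d_T(G_{N+1},I)\le(1-t)\,d_T(G_N,I)+t^2L^2/2.$$

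Since $d_T(G_0,I)\le L$, the second bound follows. ∎

### C. The Optimal Depth

Let $K_\varepsilon(m,n,L)$ be the least $k$ with the following property. For each $m'\le m$, some formula of depth at most $k$ is within Thompson distance $\varepsilon L$ of $\Lambda$ on all populations of $m'$ tensors of size $n$ and diameter at most $L$.

**Theorem III.5:** For $0<\varepsilon<1/2$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that, for all $m,n\ge2$ and $L\ge1$,

$$c_\varepsilon\min\{m,\log n,L\}\ \le\ K_\varepsilon(m,n,L)\ \le\ C_\varepsilon\min\{m,\log n,L\}.$$

*Proof:* Each of the three upper bounds comes from one formula.

- Formula (4) suffices with $k=\lceil18\varepsilon^{-2}\log(2n)\rceil$.
- Formula (5) suffices with $t=\varepsilon/L$ and $N=\lceil t^{-1}\log(2/\varepsilon)\rceil$.
- Depth $m'$ suffices because operations are unrestricted: average $\Lambda(Q_{i_1},\dots,Q_{i_{m'}})$ over all tuples of distinct indices.

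For the lower bound, let $k=K_\varepsilon(m,n,L)$. A formula of depth zero returns a multiple of $I$, so it fails on copies of a sufficiently anisotropic tensor. Hence $k\ge1$.

Choose an integer $a\ge2$ with $(1+\log(ea))/a<1/2-\varepsilon$. Suppose that

$$m\ge2ak,\qquad L\ge ak,\qquad n\ge2(ea)^k.$$

Since $\sum_{j\le k}\binom{ak}j\le(ea)^k$, Theorem III.1 applies with $m'=2ak$. The function $\log(ex)/x$ decreases for $x\ge1$, so (2) gives an error of at least

$$\Big(\frac12-\frac{1+\log(ea)}a\Big)L>\varepsilon L.$$

One of the three suppositions must therefore fail. Thus $k>m/(2a)$, or $k>L/a$, or $k>\log n/\log(2ea)$. ∎

## IV. APPLICATIONS

### A. Iterative Algorithms

A *pass* forms any number of matrix sums over the population. Each summand is obtained by operations and weights from the data and the results of earlier passes. An algorithm with $k$ passes, including its initialization, is then a formula of depth at most $k$. This covers gradient, conjugate gradient, momentum and Weiszfeld methods with invariant step-size rules and an order-independent start. It also covers methods that keep one iterate per data tensor, such as the cheap mean iteration [22].

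**Corollary IV.1:** Let $k\ge1$ and $L\ge16k$. There is a population of $16k$ tensors, of size at most $2(8e)^k$ and diameter $L$, on which every algorithm with $k$ passes has error greater than $L/8$. This holds for both the Karcher mean and the Riemannian median, in both $d_T$ and $d_R$.

*Proof:* Apply (2) with $m=16k$, and note that $3/8-\log(16e)/16>1/8$. ∎

In particular, no algorithm in this class reaches a fixed accuracy in $o(L)$ passes uniformly in $m$ and $n$.

### B. Geometric Means and Monotone Robust Centers

One might give up closeness to $\Lambda$ and ask only for its good properties. The Ando–Li–Mathias axioms [23] include congruence equivariance, monotonicity in the Loewner order, and the value $(Q_1\cdots Q_m)^{1/m}$ on commuting data. The first two imply

$$d_T\big(T(\mathbf Q),T(\tilde{\mathbf Q})\big)\le\kappa\max_id_T(Q_i,\tilde Q_i)\tag{7}$$

with $\kappa=1$.

Call a formula *differentiable* if its weights are differentiable and its operations are differentiable on open domains. Functions of symmetric matrices are extended by first taking symmetric parts.

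**Theorem IV.2:** Let $k\ge1$, $m>2k$ and $n\ge2\binom mk$. Let $T$ be an SPD-valued, congruence-equivariant, differentiable formula of depth at most $k$.

(a) If $T$ satisfies (7) for some $\kappa$, it cannot equal $(Q_1\cdots Q_m)^{1/m}$ on all commuting populations. In particular, it fails the Ando–Li–Mathias axioms.

(b) If $T$ is monotone, then replacing $k$ members of the population $(I,\dots,I)$ by multiples of $I$ can make $d_T(T,I)$ arbitrarily large.

*Proof:* We use a form of polynomial symmetrization [24]. Index basis vectors by the sets $p\subseteq\{1,\dots,m\}$ of size $k$ or $m-k$. Let $Q_i$ be diagonal, with entry $e^L$ at $p$ if $i\in p$ and entry $1$ otherwise. Append an identity block if needed.

By (1), applied to sign changes, all terms are diagonal at this population. Applied to relabelings, (1) gives

$$Y(\mathbf i)_{pp}=Y(\pi\mathbf i)_{\pi p,\pi p}.\tag{8}$$

So $T$ has one value $\alpha$ on the large sets and one value $\beta$ on the small sets. We show that (7) bounds $\alpha/\beta$ independently of $L$.

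Fix a large set $x$ and a small set $y$. Put $j=|x\setminus y|$ and $E=e_xe_y^\top+e_ye_x^\top$. The possible values of $j$ are the $k+1$ integers $m-2k,\dots,m-k$. The four cells of the Venn diagram of $x$ and $y$ have sizes

$$j,\qquad m-k-j,\qquad j-m+2k,\qquad m-k-j.$$

Differentiate in the direction $\dot Q_i=E$ for $i\in x\setminus y$, and $\dot Q_i=0$ otherwise. Negating either $e_x$ or $e_y$ reverses this direction. The derivative of any term is therefore supported on the entries $xy$ and $yx$.

The *pattern* of an index assignment records which indices are equal and which cell contains each one.

*Claim.* For a term of depth $d$, these two entries are given by polynomials in $j$ of degree at most $d$. The polynomials depend on $(\mathbf i,x,y)$ only through the pattern. If no free index lies in $x\setminus y$, they vanish at $j=0$.

The claim is immediate for data matrices. Weights have derivative zero, because their derivatives are both scalar and off-diagonal.

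For an operation, the chain rule makes the two entries linear in the corresponding entries of the arguments. We must check that the coefficients depend only on the pattern. Suppose $(\mathbf i,x,y)$ and $(\mathbf i',x',y')$ have the same pattern. Choose a relabeling $\pi_1$ taking $(\mathbf i,x)$ to $(\mathbf i',x')$, and a relabeling $\pi_2$ taking $(\mathbf i,y)$ to $(\mathbf i',y')$. Permute the large sets by $\pi_1$ and the small sets by $\pi_2$. By (8), this orthogonal map carries each diagonal argument at $\mathbf i$ to the same argument at $\mathbf i'$. It also carries $e_x,e_y$ to $e_{x'},e_{y'}$. Equivariance of the operation shows that the coefficients agree.

For a sum, the new index either equals a free index or is a fresh member of one of the four cells. The number of fresh members of each cell is an affine function of $j$, so the degree rises by at most one. Patterns that never occur are assigned the zero polynomial. If no free index lies in $x\setminus y$, the contribution of that cell has the factor $j$, and the other contributions vanish at zero by induction. This proves the claim.

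Thus $\dot T_{xy}=\phi(j)$, where $\deg\phi\le k$ and $\phi(0)=0$.

Now differentiate congruence equivariance along the shear $I+se_ye_x^\top$ at $s=0$. The data move in the direction $(Q_i)_{xx}E$, and $T$ moves in the direction $\alpha E$. The indices in $x\setminus y$ contribute $e^L\phi(j)$ to the $xy$ entry.

Every other index satisfies $(Q_i)_{xx}\le(Q_i)_{yy}$, and hence $-Q_i\le(Q_i)_{xx}E\le Q_i$. By (7), these indices together contribute at most $\kappa\sqrt{\alpha\beta}$ in absolute value. Therefore

$$\big|1-e^L\phi(j)/\alpha\big|\le\kappa\sqrt{\beta/\alpha},\qquad j=m-2k,\dots,m-k.$$

The polynomial inside the absolute value has degree at most $k$ and equals $1$ at zero. Lagrange interpolation at these $k+1$ points gives

$$\alpha/\beta\le C\kappa^2,\tag{9}$$

where $C$ depends only on $m$ and $k$.

In (a), the prescribed value would give $\alpha/\beta=e^{(1-2k/m)L}$. This contradicts (9) for large $L$.

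In (b), (7) holds with $\kappa=1$. A diagonal congruence can make all entries other than the one at $p$ arbitrarily small or large without changing $T_{pp}$. Monotonicity then gives

$$T(\mathbf Q)_{pp}=T\big((Q_1)_{pp}I,\dots,(Q_m)_{pp}I\big)_{pp}.$$

So $\beta I$ is the center when $k$ copies of $I$ are replaced by $e^LI$. Likewise, $e^{-L}\alpha I$ is the center when they are replaced by $e^{-L}I$. By (9), the ratio of these two scalars is at least $e^L/C$. They cannot both stay bounded away from zero and infinity. ∎

Part (b) is sharp. Take the arithmetic mean of the harmonic means of all $k$-element subpopulations, a construction in the spirit of [25]. It is a monotone, equivariant, differentiable formula of depth $k$. With $k-1$ outliers, every such subpopulation contains a clean tensor, which bounds the center above. At least one subpopulation is entirely clean, which bounds it below.

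### C. Tensor Interpolation in Fixed Dimension

For diffusion tensors, $n=3$, so (4) reaches any prescribed relative error at bounded depth. The same proof applies to weighted data when the indices are drawn according to the weights. However, (4) sums over many indices at once. The centers in Table I sum over one index at a time, and we now show that this restriction restores the barrier $1/2$.

A *$k$-average procedure* is a deterministic procedure that reads a weighted population only through $k$ real numbers $\sum_iw_i\varphi(Q_i)$. Each function $\varphi$ is arbitrary and may depend on the previous answers. No invariance is required, and any fixed number of Newton steps is allowed for suitable $k$.

**Theorem IV.3:** Let $n\ge2$ and $k\ge1$, let $q>2k$ be an integer, and put $m=q^k+1$. For every $L>0$ and every $k$-average procedure, there is a population of $m$ tensors, with nonnegative weights and diameter at most $L$, on which the output $T$ satisfies

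$$d_T(T,\Lambda)\ge\Big(\frac12-\frac kq\Big)L-\log m.$$

The same statement holds for the Riemannian median.

*Proof:* Take unit vectors $v_a$ in a plane, at angles $\pi a/m$, and put $Q_a=I+(e^L-1)v_av_a^\top$. The diameter is at most $L$. Testing on a vector in that plane orthogonal to $v_b$ gives

$$d_T(Q_a,Q_b)\ge L+2\log\sin(\pi/m)\ge L-2\log m\qquad(a\ne b).$$

After $l$ questions, we keep at least $q^{k-l}+1$ indices $a$, each with a probability vector $w^a$. These vectors give identical answers so far, and $w^a_a\ge(1-1/q)^l$. Initially, $w^a$ is the point mass at $a$.

The next question is the same for all retained vectors. Let their answers $y_a$ have minimum $u$ and maximum $v$. Divide $[u,v]$ into $q$ equal intervals, and keep the indices in the most populated one. Let $z$ be its left endpoint. For each index kept,

$$v-(q-1)(y_a-z)\in[u,v].$$

Some convex combination $\nu^a$ of the two vectors with answers $u$ and $v$ therefore has this answer. Replace $w^a$ by $(1-1/q)w^a+\nu^a/q$. The earlier answers are unchanged. The new answer is $(1-1/q)z+v/q$, which does not depend on $a$.

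After $k$ questions, two indices $a\ne b$ remain. They give the same output, and $w^a_a,w^b_b\ge1-k/q>1/2$. By (F2) and inversion, the Karcher mean for $w^a$ is within $kL/q$ of $Q_a$. By the triangle inequality, the median for $w^a$ equals $Q_a$. The same holds for $b$.

In either case, the two targets are at least $L-2\log m-2kL/q$ apart. The common output misses one of them by at least half that amount. ∎

## V. CONCLUSION

The summation depth needed to approximate the Karcher mean to a fixed relative Thompson error below $1/2$ is of order $\min\{m,\log n,L\}$. Among formulas of bounded depth, the symmetrized KL mean is already optimal in the worst case over all dimensions. In each fixed dimension $n\ge2$, it is optimal among procedures that use a bounded number of weighted averages. Both lower bounds also apply to the Riemannian median. In high dimension, differentiable formulas of bounded depth can be neither geometric means in the axiomatic sense nor monotone equivariant centers that resist a fixed fraction of outliers.

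These are worst-case statements about widely spread populations, and they do not conflict with the good accuracy of closed forms on concentrated data. We have not determined the optimal dependence on $\varepsilon$, or a matching upper bound on depth for the median. Our results also leave open whether a formula of bounded depth can satisfy the Ando–Li–Mathias axioms for all $m$ when $n=3$.
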